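\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ }

\begin{document}

\title{An Elementary Proof of Asymptotic Normality\\ for Gaussianized Designs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussianized design assigns treatments by thresholding a correlated Gaussian
vector. Guo, Liang and Toulis proved that the Horvitz--Thompson estimator is
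asymptotically normal after one small step of their design optimization
algorithm. Their proof uses covariance formulas derived from Mehler's expansion
and a perturbation analysis of matrix square roots. This paper gives a short
proof that needs neither. We write the Gaussian vector as white noise plus an
independent remainder. Given the remainder, the treatments are independent, and
the remainder is negligible because many independent copies of it fit inside the
white noise. The argument yields the full theorem and its multi-step version,
and it removes one hypothesis. It also shows that the associated variance
estimator is consistent without any further restriction on the step size.
\end{abstract}

\section{Introduction}\label{sec:intro}
Designs that balance covariates make the treatments of different units
dependent, so inference under such a design calls for its own central limit
theorem. \citet{GLT} introduced a flexible family in which unit $i$ receives the
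treatment
\[
  D_i=g(T_i)\;,\qquad T=(T_1,\dots,T_n)\sim\cN(0,\Sigma)\;.
\]
The map $g$ cuts the real line into $K$ equally likely intervals, and the
correlation matrix $\Sigma$ is tuned to the covariates by a projected gradient
method called PGD-Gauss. Their main theorem states that the Horvitz--Thompson
estimator is asymptotically normal when $\Sigma$ results from one small step of
this method, started at $I_n$.

We reprove this theorem by a direct probabilistic argument. When $\Sigma$ is
close to $I_n$ in operator norm, we can write
\begin{equation}\label{eq:split}
  T=\sqrt{1-\delta}\,Z+W\;,\qquad Z\sim\cN(0,I_n)\;,\quad
  W\sim\cN\bigl(0,\Sigma-(1-\delta)I_n\bigr)\;,
\end{equation}
with $\delta$ small and $Z$, $W$ independent. Two observations then show that
the estimator barely changes when $T$ is replaced by $Z$. First, the units are
independent given $W$, so their conditional variances add. Second, the white
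noise $\sqrt{1-\delta}\,Z$ contains $N$ independent copies of $W$ as summands,
for a large $N$. By symmetry, $W$ explains at most a fraction $1/(N+1)$ of the
variance of any statistic of $T$.

Section~\ref{sec:framework} records these observations as a single inequality.
Section~\ref{sec:asymp} states the normality theorem and a consequence for
variance estimation. Complete proofs are in Section~\ref{sec:proofs}. Beyond
basic probability and linear algebra, they use only Lindeberg's central limit
theorem for independent summands.

\subsection{An Example: Two Arms and a Common Factor}
A small example, not needed later, shows why we count copies of $W$. Let $K=2$,
let all potential outcomes equal one, and let
$T=\sqrt{1-\rho}\,Z+W$ with $W=\sqrt{\rho}\,\xi\mathbf{1}$. Here $0<\rho<1$, and
$\xi$ is a standard normal variable independent of $Z$. By Sheppard's arcsine
formula, the variance of the estimator is
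\[
  1+\frac{2}{\pi}(n-1)\arcsin\rho
\]
times its variance under independent treatments. If $\rho=1/n$, this ratio tends
to $1+2/\pi$, even though $\P(g(T_i)\ne g(Z_i))\to0$. Agreement of individual
treatments is therefore not enough. On the other hand, $N$ copies of $W$ fit
inside the white noise when
$N\rho\mathbf{1}\mathbf{1}^\top\preceq(1-\rho)I_n$, that is, when
$N\le(1-\rho)/(n\rho)$. This allows $N\to\infty$ exactly when the variance ratio
tends to one.

\section{Related Work}
The closest work is \citet{GLT}, which contains the only earlier proof of the
theorem that we know. That proof sets $T=\Sigma^{1/2}Z$ and expresses the
coupling error through an entrywise covariance map $f_k$, which is computed by
Mehler's formula. It then expands the three matrices $f_k(\Sigma)$,
$f_k(\Sigma)^{1/2}$ and $f_k(\Sigma^{1/2})$ and bounds each remainder in
operator norm. The diagonal needs separate care because $f_k'$ is unbounded near
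one. The plan of coupling with an i.i.d.\ design and applying Lindeberg's
theorem to modified outcomes is theirs, and we keep it. Our contribution is to
use the coupling \eqref{eq:split}, for which none of these calculations is
needed.

Both of our tools are known. Splitting off a multiple of the identity to obtain
conditional independence is a standard device; see \citet{BB} for a version in
the study of spin systems. The bound on the variance explained by one of several
independent inputs comes from the projection method of \citet{Hajek}. For sums
of i.i.d.\ variables, it is the one-summand case of the maximal correlation
theorem of \citet{DKS}. That case takes one line, which we include.

Nonlinear functions of Gaussian vectors are usually studied through Hermite
expansions. Central limit theorems of this kind go back to \citet{BM}; see
\citet{BS} for triangular arrays and \citet{DR} for empirical distribution
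functions. Using Hermite expansions and Schur products,
\citet[Corollary~1]{GZ} show that coordinatewise transformations cannot widen
the spectral range of a Gaussian correlation matrix. Their result sharpens the
bound \eqref{eq:root} below, which we read off from the coupling instead. None
of these results enters our proofs.

\section{A Coupling Framework}\label{sec:framework}
This section fixes the notation, following \citet{GLT}, and states the
inequality on which the paper rests.

\subsection{Gaussianized Designs}
Fix the number of arms $K\ge2$ and an arm $k\in\{1,\dots,K\}$. Let $g(t)=j$ when
$\Phi(t)\in((j-1)/K,\,j/K]$, where $\Phi$ is the standard normal distribution
function. The potential outcomes $Y(k)=(Y_1(k),\dots,Y_n(k))^\top$ are
nonrandom and may change with $n$. The estimand and its Horvitz--Thompson
estimator are
\[
  \tau_k=\frac1n\sum_{i=1}^nY_i(k)\;,\qquad
  \widehat\tau_k=\frac Kn\sum_{i=1}^nY_i(k)\,\I\{D_i=k\}\;.
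\]
Let $f_k(\rho)$ be the covariance of $\I\{g(\xi)=k\}$ and $\I\{g(\xi')=k\}$ for
a standard bivariate normal pair $(\xi,\xi')$ with correlation $\rho$. Applied
entrywise, $f_k(\Sigma)$ is thus the covariance matrix of the indicators
$\I\{D_i=k\}$, and $f_k(I_n)=(K-1)K^{-2}I_n$.

It is convenient to standardize the indicators. For $a,x\in\R^n$, put
\[
  h(t)=\frac{K\,\I\{g(t)=k\}-1}{\sqrt{K-1}}\;,\qquad
  S_a(x)=\sum_{i=1}^na_ih(x_i)\;.
\]
Under the standard normal law, $h$ has mean zero and variance one. Let $C$ be
the covariance matrix of $(h(T_1),\dots,h(T_n))$, so that
$C=K^2f_k(\Sigma)/(K-1)$. Then
\begin{equation}\label{eq:standard}
  \sqrt n(\widehat\tau_k-\tau_k)=\sqrt{K-1}\;S_{Y(k)/\sqrt n}(T)\;,\qquad
  \|S_a(T)\|_{L^2}=\|C^{1/2}a\|\;.
\end{equation}
Here $\|\cdot\|$ is the Euclidean norm and $\|F\|_{L^2}=(\E F^2)^{1/2}$.

\subsection{White-Noise Coupling}
Suppose that $\|\Sigma-I_n\|_\op\le\delta<1$. The matrix
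$B=\Sigma-(1-\delta)I_n$ then satisfies
\begin{equation}\label{eq:B}
  0\preceq B\preceq2\delta I_n\;,\qquad B_{ii}=\delta\;.
\end{equation}
In particular it is a covariance matrix, and \eqref{eq:split} defines a vector
$T\sim\cN(0,\Sigma)$.

\begin{lemma}\label{lem:coupling}
There are numbers $\varepsilon_N\to0$, depending only on $N$, $K$ and $k$, with
the following property. Let $N\ge1$ be an integer, let $\delta=1/(2N+1)$, and
let $\Sigma$ be a correlation matrix with $\|\Sigma-I_n\|_\op\le\delta$. Then,
under the coupling \eqref{eq:split},
\[
  \|S_a(T)-S_a(Z)\|_{L^2}\le\varepsilon_N\|a\|\qquad\text{for all }a\in\R^n\;.
\]
\end{lemma}

Since the bound holds for every $a$, it controls the matrix $C$ as well as the
estimator. The proof is in Section~\ref{sec:proof_lemma}.

\section{Asymptotics and Inference}\label{sec:asymp}
We now apply Lemma~\ref{lem:coupling} to the optimized design. All limits are
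taken as $n\to\infty$.

\subsection{Asymptotic Normality}
Let $X\in\R^{n\times d}$ be the covariate matrix and $\eta>0$ the step size.
Both may vary with $n$, and $d$ is unrestricted. We work under the assumption of
\citet{GLT}.

\begin{assumption}\label{asmp}
The rows of $X$ are unit vectors, and $\eta\|XX^\top-I_n\|_\op\to0$.
\end{assumption}

For the objective $\|X^\top f_k(\Sigma)X\|_{\mathrm{nuc}}$, one step of
PGD-Gauss from $I_n$ returns, by definition,
\[
  \Sigma_\eta=\Lambda^{-1}U^2\Lambda^{-1}\;,\qquad
  U=I_n-\eta c\,(XX^\top-I_n)\;.
\]
Here $\Lambda$ is the diagonal matrix of the row norms of $U$, and $c=f_k'(0)$
is a constant whose value will play no role. As in \citet{GLT}, the conditions
on the outcomes are stated in terms of
\[
  \tilde Y(k)=f_k(I_n)^{-1/2}f_k(\Sigma)^{1/2}Y(k)=C^{1/2}Y(k)\;.
\]
By \eqref{eq:standard}, $n\Var(\widehat\tau_k)=(K-1)\|\tilde Y(k)\|^2/n$.

\begin{theorem}\label{thm:normality}
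Let $\Sigma=\Sigma_\eta$ under Assumption~\ref{asmp}. More generally, let
$\Sigma$ be any sequence of correlation matrices with $\|\Sigma-I_n\|_\op\to0$.
Assume that
\begin{enumerate}
  \item $\max_i\tilde Y_i(k)^2/n\to0$;
  \item $n\Var(\widehat\tau_k)=(K-1)\|\tilde Y(k)\|^2/n\to\sigma^2\in(0,\infty)$.
\end{enumerate}
Then
\[
  \sqrt n(\widehat\tau_k-\tau_k)\stackrel{d}{\to}\cN(0,\sigma^2)\;.
\]
\end{theorem}

The case $\Sigma=\Sigma_\eta$ is Theorem~1 of \citet{GLT}, and the general case
is their Corollary~1 on multi-step solutions. Both of those statements also
assume $\|Y(k)\|^2=O(n)$. The proof in Section~\ref{sec:proof_normality} shows
that this already follows from Condition~2.

\begin{remark}[Limiting variance]
\citet{GLT} ask when one step of PGD-Gauss lowers the limiting variance. Under
Assumption~\ref{asmp} it never does. The ratio of $\Var(\widehat\tau_k)$ under
$\Sigma_\eta$ to its value under $I_n$ is $\|C^{1/2}Y(k)\|^2/\|Y(k)\|^2$. By
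\eqref{eq:root} below, this tends to one uniformly over $Y(k)\ne0$. The
finite-sample improvement that they establish is thus of lower order.
\end{remark}

\subsection{Inference}
To estimate $n\Var(\widehat\tau_k)$, \citet{GLT} propose
\[
  \widehat V=\frac{K^2}{n}\sum_{i,j=1}^nY_i(k)Y_j(k)f_k(\Sigma_{ij})
  \frac{\I\{D_i=D_j=k\}}{\P(D_i=D_j=k)}\;.
\]
Their Theorem~2 proves consistency for bounded outcomes under the stronger
condition $n\eta\|XX^\top-I_n\|_\op\to0$. The factor $n$ can be dropped.

\begin{theorem}\label{thm:variance}
Let $\Sigma$ be as in Theorem~\ref{thm:normality}. Assume either that
$\max_i|Y_i(k)|=O(1)$ or that Conditions~1 and~2 hold. Then $\widehat V$ is well
defined and unbiased for $n\Var(\widehat\tau_k)$ for all large $n$, and
$\Var(\widehat V)\to0$.
\end{theorem}

Hence the hypotheses of Theorem~\ref{thm:normality} alone give asymptotic
coverage $1-\alpha$ for the interval
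$\widehat\tau_k\pm\Phi^{-1}(1-\alpha/2)(\widehat V/n)^{1/2}$.

\section{Conclusion}
Asymptotic normality of locally optimized Gaussianized designs follows from one
$L^2$ comparison with the i.i.d.\ design, and that comparison needs no formula
for the covariance of the treatments. It also marks the limit of the local
theory: a first-order gain in precision requires a correlation matrix that stays
away from $I_n$ in operator norm. We do not treat that regime here.

\appendix

\section{Main Proofs}\label{sec:proofs}
Sections~\ref{sec:proof_lemma} and~\ref{sec:proof_normality} together form the
whole proof of Theorem~\ref{thm:normality}.

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{sec:proof_lemma}
By \eqref{eq:B}, each pair $(T_i,Z_i)$ has the law of
$(\sqrt{1-\delta}\,\xi+\sqrt\delta\,\xi',\,\xi)$, where $\xi,\xi'$ are
independent standard normal variables. Hence
\[
  m_N=\E\bigl(h(T_i)-h(Z_i)\bigr)^2
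\]
depends only on $N$, $K$ and $k$. Since $h$ is bounded and has at most two
discontinuities, bounded convergence gives $m_N\to0$ as $N\to\infty$. We prove
the lemma with $\varepsilon_N^2=m_N+1/N$. Assume $\|a\|=1$, and set
$v=\Var(\E[S_a(T)\mid W])$.

\step{Step 1. Condition on $W$.}
Given $W$, the pairs $(T_i,Z_i)$ are independent across $i$, and
$\E[S_a(Z)\mid W]=0$. The law of total variance therefore gives
\begin{align}
  \E S_a(T)^2
  &=v+\sum_ia_i^2\,\E\Var\bigl(h(T_i)\mid W\bigr)\le v+1\;,\label{eq:total}\\
  \E\bigl(S_a(T)-S_a(Z)\bigr)^2
  &=v+\sum_ia_i^2\,\E\Var\bigl(h(T_i)-h(Z_i)\mid W\bigr)\le v+m_N\;.\nonumber
\end{align}
It remains to show that $v\le1/N$.

\step{Step 2. Fit $N$ copies of $W$ inside the white noise.}
By \eqref{eq:B}, $NB\preceq2N\delta I_n=(1-\delta)I_n$. So we may take
independent vectors $W^0,\dots,W^N\sim\cN(0,B)$ and
$R\sim\cN(0,(1-\delta)I_n-NB)$, and then $(W^0+\dots+W^N+R,\;W^0)$ has the law
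of $(T,W)$. Put
\[
  F=S_a(W^0+\dots+W^N+R)\;,\qquad F_j=\E[F\mid W^j]\;.
\]
The variables $F_0,\dots,F_N$ are independent and centered, and by symmetry
$\E[FF_j]=\E F_j^2=v$ for every $j$. Using \eqref{eq:total}, we obtain
\[
  0\le\E\Bigl(F-\sum_{j=0}^NF_j\Bigr)^2=\E F^2-(N+1)v\le1-Nv\;.
\]
Thus $v\le1/N$. \qed

\subsection{Proof of Theorem~\ref{thm:normality}}\label{sec:proof_normality}

\step{Step 1. Show that $\|\Sigma_\eta-I_n\|_\op\to0$.}
Assumption~\ref{asmp} gives $r=\|U-I_n\|_\op\to0$. For every unit vector $x$ we
have $\|Ux\|\in[1-r,1+r]$. As $U$ is symmetric, the row norms
$\Lambda_{ii}=\|Ue_i\|$ lie in the same interval. Once $r<1$, it follows that
\[
  \Bigl(\frac{1-r}{1+r}\Bigr)^2\le\|U\Lambda^{-1}x\|^2=x^\top\Sigma_\eta x
  \le\Bigl(\frac{1+r}{1-r}\Bigr)^2\;.
\]
So it suffices to treat a general sequence with $\|\Sigma-I_n\|_\op\to0$.

\step{Step 2. Pass to independent treatments.}
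For large $n$, let $N$ be the largest integer in $[1,n]$ with
$\|\Sigma-I_n\|_\op\le1/(2N+1)$. Then $N\to\infty$, and
Lemma~\ref{lem:coupling} applies with $\varepsilon=\varepsilon_N\to0$. For any
$x\in\R^n$, the variables $S_x(T)$ and $S_x(Z)$ have $L^2$ norms $\|C^{1/2}x\|$
and $\|x\|$. By the lemma, these norms differ by at most $\varepsilon\|x\|$.
Letting $x$ run over the eigenvectors of $C^{1/2}\succeq0$ gives
\begin{equation}\label{eq:root}
  \|C^{1/2}-I_n\|_\op\le\varepsilon\;.
\end{equation}
Now let $a=Y(k)/\sqrt n$ and $\tilde a=C^{1/2}a=\tilde Y(k)/\sqrt n$. By
\eqref{eq:root} and Condition~2, $\|a\|\le\|\tilde a\|/(1-\varepsilon)=O(1)$.
Therefore
\begin{equation}\label{eq:equiv}
  \|S_a(T)-S_{\tilde a}(Z)\|_{L^2}
  \le\|S_a(T)-S_a(Z)\|_{L^2}+\|a-\tilde a\|\le2\varepsilon\|a\|\to0\;.
\end{equation}

\step{Step 3. Apply Lindeberg's theorem.}
The summands $\tilde a_ih(Z_i)$ of $S_{\tilde a}(Z)$ are independent and
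centered. Their variances sum to $\|\tilde a\|^2\to\sigma^2/(K-1)$ by
Condition~2. They are bounded by $\sqrt{K-1}\max_i|\tilde a_i|$, which tends to
zero by Condition~1, so Lindeberg's condition holds. Hence
$\sqrt{K-1}\,S_{\tilde a}(Z)\stackrel{d}{\to}\cN(0,\sigma^2)$. By
\eqref{eq:standard} and \eqref{eq:equiv},
$\sqrt n(\widehat\tau_k-\tau_k)=\sqrt{K-1}\,S_a(T)$ has the same limit. \qed

\subsection{Proof of Theorem~\ref{thm:variance}}
Keep the notation of Section~\ref{sec:proof_normality}, and note that
\eqref{eq:root} does not involve the outcomes. Under either hypothesis,
$\|a\|=O(1)$ and $\max_i|a_i|\to0$. This is immediate for bounded outcomes, and
under Conditions~1 and~2 it follows from $\|a-\tilde a\|\to0$.

The symmetric matrix $G=(K-1)(C-I_n)$ has zero diagonal, and
$\gamma=\|G\|_\op\to0$ by \eqref{eq:root}. For $i\ne j$,
\[
  f_k(\Sigma_{ij})=\frac{G_{ij}}{K^2}\;,\qquad
  \P(D_i=D_j=k)=\frac{1+G_{ij}}{K^2}\ge\frac{1-\gamma}{K^2}\;.
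\]
So $\widehat V$ is well defined once $\gamma<1$, and taking expectations term by
term gives $\E\widehat V=K^2a^\top f_k(\Sigma)a=n\Var(\widehat\tau_k)$. With
$u_i=a_i\I\{D_i=k\}$, we can write
\[
  \widehat V=K(K-1)\|u\|^2
  +K^2\sum_{i,j}u_iu_j\Bigl(G_{ij}-\frac{G_{ij}^2}{1+G_{ij}}\Bigr)\;.
\]
We have $|u^\top Gu|\le\gamma\|a\|^2$, $|u_iu_j|\le(a_i^2+a_j^2)/2$ and
$\sum_jG_{ij}^2\le\gamma^2$. For every assignment, the double sum is thus at
most $\bigl(\gamma+\gamma^2/(1-\gamma)\bigr)\|a\|^2\to0$ in absolute value. For
the first term,
\[
  \Var(\|u\|^2)=\sum_{i,j}a_i^2a_j^2f_k(\Sigma_{ij})
  \le\|C\|_\op\,\|a\|^2\max_ia_i^2\to0\;.
\]
Hence $\Var(\widehat V)\to0$. \qed

\end{document}
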